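# The slowest unimodal mixture for blocked Gibbs sampling in Bayesian quantile LASSO

Claude

*Autonomous unpublished manuscript*

Several Gibbs samplers for the Bayesian quantile LASSO and bridge regression write the prior as a scale mixture of uniform distributions, a choice recommended partly for its mixing (Cai and Sun [3]; Mallick and Yi [14]). We ask how this choice ranks among all mixtures with symmetric unimodal components, and how slow the worst of them can be. For blocked samplers, which alternate between all latent variables and all parameters, we show that the uniform mixture is the slowest under every likelihood. We then consider the LASSO with a fixed regularization parameter, the prior conditioned on the scale, the invariant prior on the scale, and either normal errors or asymmetric Laplace errors at a fixed quantile level. With $n$ observations and $m\ge2$ predictors, the worst-case relaxation time of the blocked uniform sampler has exact order $n^2$, however large $m$ is. The upper bound needs no condition on the design and extends to every symmetric unimodal mixture. The published uniform samplers instead draw the scale given the coefficients. For bridge exponents $0<q\le2$ and every dataset with $m\ge 2n+8$, the log scale in such a sampler needs at least order $m^2/n$ stationary iterations to move one posterior standard deviation.

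Keywords and phrases: Bayesian quantile LASSO, Data augmentation, Relaxation time, Scale mixture of uniforms, Slice sampler.

## 1. INTRODUCTION

Bayesian regularized quantile regression is usually computed by Gibbs sampling, after the prior has been written as a mixture. Let $y\in\mathbb R^n$ be a nonzero response and $X$ an $n\times m$ design matrix of rank $r$. The likelihood is proportional to $\sigma^n\exp(-\ell(\sigma(y-X\beta)))$, where

$$\ell(e)=\sum_{i=1}^n\Big\{\frac{|e_i|}{2}+\Big(p-\frac12\Big)e_i\Big\}\quad\text{or}\quad \ell(e)=\frac12\sum_{i=1}^ne_i^2. \tag{1}$$

The first choice is the asymmetric Laplace distribution (ALD) at level $p\in(0,1)$, and the second is the normal distribution. Cai and Sun [3] advocate the conditional prior proportional to $\sigma^m\exp(-\lambda\sum_k|\sigma\beta_k|^q)$, together with the invariant prior $1/\sigma$. In terms of $\phi=\sigma\beta$ and $\theta=(\sigma,\phi)$, the posterior given $\lambda$ is

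$$\pi(\theta)\propto\sigma^{n-1}\exp\Big(-\ell(\sigma y-X\phi)-\lambda\sum_{k=1}^m|\phi_k|^q\Big),\quad\sigma>0. \tag{2}$$

It is proper because $y\neq0$. The LASSO is the case $q=1$.

For a factor $g(t)=\exp(-\lambda|t|^q)$, we call a representation

$$g(t)=\int h(t,\tau)\,H(d\tau) \tag{3}$$

a *unimodal mixture* if each $h(\cdot,\tau)$ is a nonnegative, nonincreasing, right-continuous function of $|t|$. A point mass $H$ leaves the factor unaugmented. Three other choices are in common use.

(a). The scale mixture of uniforms (SMU) of Mallick and Yi [14, 15] has $h(t,\nu)=I(|t|^q<\nu)$. Given $t$, its latent variable is

$$\nu=|t|^q+E/\lambda,\quad E\sim\mathrm{Exp}(1). \tag{4}$$

(b). The scale mixture of normals (SMN) is available for $q\le2$ (Andrews and Mallows [1]; Park and Casella [20]; West [28]).

(c). The mixture of triangular densities is available for $q\le1$ (Polson et al. [21]).

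Cai and Sun [3] select (a) for the quantile LASSO and bridge regression. They refer to simulation evidence of good mixing, and they observe that Khinchine's theorem supplies such a mixture for any unimodal density. This suggests two questions.

- Where does the SMU stand among all unimodal mixtures?
- How many iterations can the worst mixture need, especially when $m$ is much larger than $n$?

The convergence theory that we know for the Bayesian LASSO concerns the SMN. Khare and Hobert [9] proved geometric ergodicity. Rajaratnam and Sparks [22] identified a slowdown in the scale parameter when $m\gg n$, and Rajaratnam et al. [23] addressed it by blocking. Lee and Zhang [11] and Cui and Qin [5] obtained polynomial mixing bounds, which grow with $m$.

The SMU sampler is a slice sampler with one auxiliary variable per factor (Damien et al. [6]; Roberts and Rosenthal [24]). Neal [19] cautioned that many auxiliary variables can slow such samplers down. Natarovskii et al. [18] bounded the spectral gap when there is a single one. We know of no quantitative bound for the SMU samplers above.

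We show that the universality in Khinchine's theorem makes the SMU the slowest unimodal mixture for blocked sampling. An upper bound for it is therefore an upper bound for all of them. For the LASSO with fixed $\lambda$ and $p$, we prove such a bound of order $n^2$, free of $m$, $\lambda$ and the data, and we show that the SMU attains this order. We also show that the separate update of $\sigma$ in [3, 14] destroys the independence of $m$ on every dataset.

Section 2 orders the mixtures, Section 3 gives the rates, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2. ORDERING OF THE UNIMODAL MIXTURES

Consider any probability density of the form

$$\pi(\theta)\propto L(\theta)\prod_{j}g_j(t_j(\theta)),\quad g_j(t)=\exp(-\lambda_j|t|^{q_j}), \tag{5}$$

with finitely many factors, $\lambda_j,q_j>0$, and measurable $L\ge0$ and $t_j$. This includes (2). It also includes the group LASSO, with $t_j$ the norm of the $j$th group.

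Choose a unimodal mixture for each factor. The *blocked sampler* repeats two steps.

(a). Given $\theta$, draw the $\tau_j$ independently from $h_j(t_j(\theta),\tau)H_j(d\tau)/g_j(t_j(\theta))$.

(b). Draw $\theta$ from its conditional distribution given $\tau=(\tau_j)$.

The Markov operator $P$ of the $\theta$ chain is self-adjoint and positive on $L^2(\pi)$, and $\langle f,(I-P)f\rangle=E\operatorname{Var}(f|\tau)$. Its relaxation time, the inverse of its spectral gap, is

$$t_{\rm rel}=\sup_f\frac{\operatorname{Var}(f)}{E\operatorname{Var}(f|\tau)}, \tag{6}$$

where $f$ ranges over the nonconstant functions in $L^2(\pi)$. After $k$ iterations, the $\chi^2$ divergence from $\pi$ is at most $e^{-2k/t_{\rm rel}}$ times its initial value.

**Theorem 1.** *Let $P$ be a blocked sampler for* (5), *and let $P_U$ be obtained by changing any subset of its mixtures to the SMU. Then*

$$\langle f,Pf\rangle\le\langle f,P_Uf\rangle\quad\text{for all }f\in L^2(\pi).$$

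*Hence the change cannot decrease the relaxation time, nor the lag-one autocorrelation or the asymptotic variance of any $f\in L^2(\pi)$. The same holds if step* (b) *updates only one block of $\theta$, chosen at random with fixed probabilities.*

**Remark 1.** The principle that more informative latent variables slow a two-block sampler goes back to Liu et al. [12]. It applies here because the latent variable of any unimodal mixture can be generated from that of the SMU without knowledge of $\theta$. Theorem 1 does not order systematic scans with three or more blocks.

**Remark 2.** The loss can be unbounded. Take $m=q=\lambda=1$, $y=(1,0,\dots,0)'$ and $X=Ty$ in (2). As $T\to\infty$, the posterior of $\phi$ tends to $\mathrm{Gamma}(n,1)$. Regard this limit as (5) with $L(\phi)=\phi^{n-1}I(\phi>0)$.

Under the SMU, $E(\phi|\nu)=n\nu/(n+1)$, so $f=\phi$ gives $t_{\rm rel}\ge n+1$. Under the SMN we can write $\phi^2=\tau\tau'\omega$, where $\tau,\tau'\sim\chi^2_{n+1}$ and $\omega\sim\mathrm{Beta}(n/2,1/2)$ are independent. For centered $f$, the functions $E(f|\tau)$ and $E(f|\tau')$ are projections onto orthogonal subspaces and have equal norms, as in Dembo et al. [7]. Each therefore carries at most half of the variance, and $t_{\rm rel}\le2$.

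## 3. CONVERGENCE RATES OF THE GIBBS SAMPLERS

### 3.1 Joint update of the scale and the coefficients

Let $q=1$ and fix $\lambda$. We allow any unimodal mixture for each prior factor $\exp(-\lambda|\phi_k|)$. Under the ALD we also allow one for each factor $\exp(-|e_i|/2)$, where $e=\sigma y-X\phi$. This covers the representation of Kozumi and Kobayashi [10] applied to the standardized errors $e_i$. Put $\kappa=1/\min(p,1-p)$ for the ALD and $\kappa=1$ for normal errors.

**Theorem 2.** *Consider the blocked samplers just described, with $q=1$ and fixed $\lambda>0$.*

*(a). There is a universal constant $C$ such that, for all $m,n\ge1$, all $X$, all $y\ne0$ and all choices of the mixtures,*

$$t_{\rm rel}\le C\kappa^2n^2.$$

*(b). If $m\ge2$ and the SMU is used for the prior, then*

$$\sup_{X,y}\,t_{\rm rel}\ge\frac{n(n+2)}{12}.$$

**Remark 3.** The usual route to such bounds combines isoperimetry with an overlap estimate for the latent variables, as in [11]. For (4), the overlap is governed by the $\ell_1$ distance in $\mathbb R^m$, which brings in the dimension. We instead write each gradient field as the average of random fields that preserve the box defined by the latent variables. The cost of doing so depends on the number of linear constraints in $e+X\phi=\sigma y$, and not on $m$.

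**Remark 4.** When all the mixtures are normal, step (b) is explicit. The density of $\sigma$ is proportional to $\sigma^{n-1}\exp(-a\sigma^2+b\sigma)$, and $\phi$ given $\sigma$ is normal. With the SMU, step (b) is a log-concave draw with box constraints. Theorem 2 assumes that this draw is exact and counts iterations only.

### 3.2 Separate update of the scale

In the LASSO and bridge samplers of Cai and Sun [3], as in Mallick and Yi [14], $\sigma$ is drawn given $\beta$ and $\nu$. It must then respect all the constraints $|\sigma\beta_k|^q<\nu_k$ at once. The next result holds however $\beta$ is updated.

**Theorem 3.** *Let $\ell$ be as in* (1), *$0<q\le2$ and $m>r+2q$. Let $\lambda$ be fixed, or have any prior independent of $\sigma$ under which the posterior is proper. Consider a sampler that uses the latent variables* (4) *with $t=\sigma\beta_k$ and draws $\sigma$ once per iteration, given $\beta$, $\nu$ and all other variables. Assume that the steps between successive draws of $\sigma$ leave $\sigma$ unchanged and together preserve the joint posterior. Then, for every $X$, every $y\ne0$ and every $k\ge1$, the chain started from the posterior satisfies*

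$$E\big(\log\sigma^{(k)}-\log\sigma^{(0)}\big)^2\le\frac{8k}{(m-r-2q)^2},\quad\text{whereas}\quad\operatorname{Var}(\log\sigma)\ge\frac1{2(n+r)}. \tag{7}$$

When the variance is finite, as it always is for fixed $\lambda$, the lag-$k$ autocorrelation of $\log\sigma$ is thus at least

$$1-\frac{8k(n+r)}{(m-r-2q)^2}.$$

For the LASSO with $n=100$ and $m=10{,}000$, it exceeds $0.9$ at lag $6{,}000$ on every dataset. Table 1 collects the results.

*Table 1. Summary of Theorems 2 and 3 under ALD or normal errors*

| Update of $\sigma$ | Mixture for the prior | Setting | Data | Result |
|---|---|---|---|---|
| Joint | Any unimodal | $q=1$, $\lambda$ fixed | All | $t_{\rm rel}\le C\kappa^2n^2$ |
| Joint | SMU | $q=1$, $\lambda$ fixed, $m\ge2$ | Worst case | $\sup t_{\rm rel}\ge n(n+2)/12$ |
| Given $\beta$ | SMU | $q\le2$, $m>r+2q$ | All | At least $\frac{(m-r-2q)^2}{16(n+r)}$ iterations for $\log\sigma$ to move one standard deviation |

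**Remark 5.** For fixed $\lambda$, Theorem 3 applies to steps (b)–(e) in Sections 3.1 and 3.3 of [3] as printed. For random $\lambda$, their step (a) integrates out $\nu$, so $\nu$ should be redrawn before it is conditioned on again (van Dyk and Park [27]). The theorem applies when step (a) is placed immediately before step (e).

## 4. CONCLUSION AND DISCUSSION

For blocked sampling, replacing the SMU by another unimodal mixture never loses efficiency per iteration, and it can gain an unbounded factor. For the LASSO with fixed $\lambda$ and $p$, even the slowest choice relaxes within order $n^2$ iterations under the conditional and invariant priors. When $m$ is much larger than $n$, the treatment of $\sigma$ matters more than the choice of mixture.

Several questions remain. We do not claim that $n^2$ is sharp for mixtures other than the SMU, and we have no upper bound matching Theorem 3. Theorem 2 does not cover random $\lambda$, bridge exponents $q\neq1$, the group LASSO or coordinatewise updates of $\beta$.

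## APPENDIX A

*Proof of Theorem 1.* Consider a factor whose mixture is to be changed. Since $g(0)=1$ and $g(\infty)=0$, for $H$-almost every $\tau$ there is a finite measure $\gamma(\tau,\cdot)$ on $(0,\infty)$ such that

$$h(t,\tau)=\int I(|t|^q<\nu)\,\gamma(\tau,d\nu).$$

Put $\Gamma(d\tau,d\nu)=H(d\tau)\gamma(\tau,d\nu)$. By (3), $\Gamma(\nu>s)=e^{-\lambda s}$. Thus the $\nu$ marginal of $\Gamma$ is the mixing measure of the SMU.

Replace each such factor in (5) by $I(|t_j(\theta)|^{q_j}<\nu_j)\Gamma_j(d\tau_j,d\nu_j)$, and let $\omega$ collect the latent variables of the unchanged factors. Integrating out $\nu$ gives the joint law used by $P$, and integrating out $\tau$ gives the one used by $P_U$. Moreover, $\tau$ is independent of $(\theta,\omega)$ given $\nu$. For any function $b$ of $\theta$, it follows that

$$E\operatorname{Var}(f|\tau,\omega,b)\ge E\operatorname{Var}(f|\tau,\nu,\omega,b)=E\operatorname{Var}(f|\nu,\omega,b).$$

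A constant $b$ gives the operator inequality for the blocked sampler. For a random block, let $b$ be the part of $\theta$ held fixed and average over the choices.

The claims on relaxation time and autocorrelation are immediate. The asymptotic variance of a centered $f$ equals

$$2\sup_u\{2\langle f,u\rangle-\langle u,(I-P)u\rangle\}-\langle f,f\rangle,$$

which is also monotone in $P$. □

## APPENDIX B

Throughout, $C$ denotes universal constants. By rescaling $X$ we take $\lambda=1$. Put $N=m+n$ and $e=\sigma y-X\phi$. Define

- $z=(\phi,e/2)$ and $J=\{1,\dots,N\}$ under the ALD;
- $z=(\phi,e)$ and $J=\{1,\dots,m\}$ under normal errors.

Since $y\neq0$, the linear map $\theta\mapsto z$ is a bijection from $\mathbb R^{m+1}$ onto a subspace $K\subset\mathbb R^N$ of codimension $n-1$. The scale is a linear functional $\sigma(z)$ on $K$, and its kernel $K_0$ has codimension $n$. On $K$, the posterior is proportional to $e^{-V}$, where

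$$V(z)=\sum_{j\in J}|z_j|+V_1(z),\quad V_1(z)=Q(z)+W(\sigma(z)). \tag{8}$$

Here $Q$ is linear or quadratic with $0\preceq\nabla^2Q\preceq I$, and $e^{-W(s)}=s^{n-1}I(s>0)$. On both $\mathbb R^N$ and $\mathbb R^m$ we use the norm

$$\|w\|_*=\min\{\sqrt n\,|a|_2+|b|_1:\ w=a+b\}.$$

We rely on four published results.

(F1). Let $\mu$ have density $2^{-m}e^{-|\phi|_1}$, and let $B_1,B_2$ be the unit balls of $\ell_1,\ell_2$. For Borel sets $\mathcal A$ and $s>0$,
$$\mu(\mathcal A+6\sqrt sB_2+9sB_1)\ge1-e^{-s}/\mu(\mathcal A)$$
(Talagrand [26]; Maurey [16]).

(F2). If a log-concave probability density on a Euclidean space satisfies $E|g-Eg|\le R$ for all 1-Lipschitz $g$, then $\operatorname{Var}(f)\le CR^2E|\nabla f|^2$ for all smooth $f$ (Milman [17]).

(F3). A log-concave density on $\mathbb R$ with standard deviation $s$ is bounded by $1/s$ (Lovász and Vempala [13], Lemma 5.5).

(F4). If $U$ has full column rank, then $U(U'\Omega U)^{-1}U'\Omega$ is bounded uniformly over positive diagonal matrices $\Omega$ (Stewart [25]).

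**Lemma 1.** *If $g:\mathbb R^N\to\mathbb R$ is 1-Lipschitz for $\|\cdot\|_*$, then $E_\pi|g(z)-E_\pi g(z)|\le C\kappa n$.*

*Proof.* Let $A$ be an $r\times m$ matrix whose rows form an orthonormal basis of the row space of $X$. Under the prior $\mu$, let $Z$ be the density of $A\phi$, and let $\mu_t$ be the law of $\phi$ given $A\phi=t$. The likelihood depends on $\phi$ only through $A\phi$, so $\mu_t$ is also the posterior conditional law. Since $Z$ is even and log-concave, $\Lambda(t)=\log\{Z(0)/Z(t)\}$ is convex and nonnegative. If $r=0$, take $\Lambda=0$, $\mu_t=\mu$ and $\zeta=0$ below.

*Step 1: moments.* The posterior of $(\sigma,t)$ is proportional to $\sigma^{n-1}e^{-\Psi}$, where $\Psi=\ell(\sigma y-XA't)+\Lambda(t)$. This function is convex and vanishes at the origin, so $\Psi(\sigma/2,t/2)\le\Psi(\sigma,t)/2$. A change of variables gives $Ee^{\Psi/2}\le2^{n+r}$, and hence $E\Psi\le3n$. Both terms of $\Psi$ are nonnegative. Therefore

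$$E_\pi\Lambda(A\phi)\le3n,\quad E_\pi|e|_1\le4\kappa n. \tag{9}$$

*Step 2: few coordinates are concentrated.* Fix $t$. Let $\mathcal I$ be the set of $k$ for which $\phi_k$ has standard deviation below $1/2$ under $\mu_t$. Given the other coordinates, $\phi_{\mathcal I}$ has density proportional to $\exp(-|\phi_{\mathcal I}|_1)$ on an affine space of dimension at least $|\mathcal I|-r$. Let $\bar\phi_{\mathcal I}$ be its conditional mean. Integration by parts against the field $\phi_{\mathcal I}-\bar\phi_{\mathcal I}$ gives

$$|\mathcal I|-r\le\sum_{k\in \mathcal I}E\{\operatorname{sgn}(\phi_k)(\phi_k-\bar\phi_k)\}\le|\mathcal I|/2.$$

Thus $|\mathcal I|\le2r$. By (F3), every other coordinate has a density bounded by 2. For an optimal decomposition $w=a+b$, we obtain

$$\sum_kE_{\mu_t}(|w_k|-|\phi_k|)_+\le|b|_1+\sqrt{2r}\,|a|_2+2|a|_2^2\le2\|w\|_*+\frac{2\|w\|_*^2}{n}. \tag{10}$$

*Step 3: comparison with the prior.* Let $\mathcal B=\{Aw:\|w\|_*\le12n\}$. The dual norm of $\|\cdot\|_*$ is $\max(|u|_2/\sqrt n,|u|_\infty)$. For $u$ in its unit ball,

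$$E_\mu e^{u'\phi/2}=\prod_k(1-u_k^2/4)^{-1}\le e^{n/3}.$$

The intersection of this ball with the row space of $A$ has a $1/2$-net, in the dual norm, of size at most $5^r$. By duality, $A\phi\in\mathcal B$ whenever $u'\phi\le6n$ for all $u$ in the net. Hence

$$Z(0)\operatorname{vol}(\mathcal B)\ge\mu(A\phi\in\mathcal B)\ge1-5^re^{n/3-3n}\ge\tfrac12.$$

Let $\phi\sim\mu_t$, and let $\eta$ be independent and uniform on $\mathcal B$. Let $\zeta$ be the point of least Euclidean norm with $A\zeta=\eta$ and $\|\zeta\|_*\le12n$. The law of $\zeta$ is symmetric. The law $\tilde\mu$ of $\phi+\zeta$ has density $2^{-m}e^{-|\phi|_1}/\{Z(t)\operatorname{vol}(\mathcal B)\}$ at the point $\phi+\zeta$. We use the identity $(|a+b|+|a-b|)/2-|a|=(|b|-|a|)_+$ and (10) to get

$$\mathrm{KL}(\tilde\mu\|\mu)=E(|\phi+\zeta|_1-|\phi|_1)-\log\{Z(t)\operatorname{vol}(\mathcal B)\}\le312n+\Lambda(t)+\log2.$$

*Step 4: conclusion.* Put $g_0(\phi)=g(\phi,0)$, and let $c$ be its median under $\mu$. By (F1), $\mu(|g_0-c|>3n+12s)\le4e^{-s}$. Thus $E_\mu\exp(|g_0-c|/24)\le5e^{n/8}$. The entropy inequality $E_{\tilde\mu}h\le\mathrm{KL}(\tilde\mu\|\mu)+\log E_\mu e^h$ now yields

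$$E_{\mu_t}|g_0-c|\le12n+E_{\tilde\mu}|g_0-c|\le C(n+\Lambda(t)).$$

Average over the posterior of $t$, and use $|g(z)-g_0(\phi)|\le|e|_1$ and (9). This gives $E_\pi|g-c|\le C\kappa n$. Replacing $c$ by the mean at most doubles the bound. □

For $d\in(0,1]^N$, write $D=\operatorname{diag}(d)$ and $|w|_d=|D^{-1}w|_2$. Let $\|\cdot\|_d$ be the corresponding Hilbert–Schmidt norm of linear maps. Below, $d_j$ measures the distance to a face of a box, so $|\cdot|_d$ is a version of the Dikin norm used for sampling polytopes (Kannan and Narayanan [8]).

**Lemma 2.** *Let $d_j$, $j\in J$, be independent and uniform on $(0,1)$, and let $d_j=1$ otherwise. Let $F\subset\mathbb R^N$ be a subspace of codimension at most $n$. There are linear maps $S(d):F\to F$ such that, for each $w\in F$, the vector $\xi=S(d)w$ has the following properties.*

*(i). $E\xi=w$ and $E|\xi|_d^2\le64^2\|w\|_*^2$.*

*(ii). As functions of $d$, $\xi$ is Lipschitz and $|\xi|_d$ is bounded.*

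*(iii). $\|(\partial\xi/\partial d)\Delta\|_d\le2|\xi|_d$ for every diagonal $\Delta$ with entries in $[-1,1]$.*

*Proof.* Let the columns of $U$ be an orthonormal basis of $F$, and put

$$M=U(U'D^{-2}U)^{-1}U',\quad B=EM,\quad S=MB^{-1},$$

where $B$ is inverted on $F$. Then $0\preceq M\preceq I$, and $D^{-1}MD^{-1}$ is an orthogonal projection. Consequently $E\xi=w$, the quantity $|\xi|_d^2=w'B^{-1}MB^{-1}w$ is bounded, and its mean is $w'B^{-1}w$. Differentiation gives

$$\partial\xi/\partial d=2MD^{-2}\operatorname{diag}(\xi_j/d_j).$$

This is bounded by (F4), which proves (ii). Also

$$D^{-1}(\partial\xi/\partial d)\Delta D=2(D^{-1}MD^{-1})\operatorname{diag}(\xi_j/d_j)\Delta,$$

which proves (iii).

It remains to show that the norm $\rho(w)=(w'B^{-1}w)^{1/2}$ is at most $64\|w\|_*$. For $u,\eta\in F$ we have $u'\eta\le(u'Mu)^{1/2}|\eta|_d$. By the Cauchy–Schwarz inequality, any random $\eta\in F$ therefore satisfies

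$$\rho(E\eta)^2\le E|\eta|_d^2. \tag{11}$$

Let $\|w\|_*=1$, with optimal decomposition $a+b$. Then $|w_j|\le1$ and $\min(nw_j^2,|w_j|)\le4na_j^2+2|b_j|$, so

$$\sum_j\min(nw_j^2,|w_j|)\le4. \tag{12}$$

Put $\epsilon=1/64$, $\epsilon_j=\epsilon\max(|w_j|,1/n)$ and $\mathcal Z=\{j:d_j<\epsilon_j\}$. Let $R$ have orthonormal rows spanning $F^\perp$. Its columns satisfy $\sum_j|R_j|_2^2\le n$. A set used as a subscript means that the entries or columns outside it are set to zero.

Let $\mathcal G$ be the event that $\mathcal Z$ contains no $j$ with $|w_j|>1/n$ and that $\sum_{j\in\mathcal Z}|R_j|_2^2\le1/2$. By (12) and Markov's inequality,

$$\Pr(\mathcal G^c)\le6\epsilon,\quad E(|w_{\mathcal Z}|_2^2;\mathcal G)\le4\epsilon/n^2.$$

On $\mathcal G$ we have $R_{\mathcal Z}R_{\mathcal Z}'\preceq I/2\preceq R_{\mathcal Z^c}R_{\mathcal Z^c}'$. Hence

$$c=R_{\mathcal Z^c}'(R_{\mathcal Z^c}R_{\mathcal Z^c}')^{-1}Rw_{\mathcal Z}$$

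is supported on $\mathcal Z^c$ and satisfies $Rc=Rw_{\mathcal Z}$ and $|c|_2\le|w_{\mathcal Z}|_2$. Set $\eta=w_{\mathcal Z^c}+c$ on $\mathcal G$ and $\eta=0$ otherwise, so that $\eta\in F$. We have $E(d_j^{-2};d_j\ge\epsilon_j)\le1/\epsilon_j$, and $d_j\ge\epsilon/n$ outside $\mathcal Z$. Therefore

$$E|\eta|_d^2\le2\sum_j\frac{w_j^2}{\epsilon_j}+\frac{2n^2}{\epsilon^2}\cdot\frac{4\epsilon}{n^2}\le\frac{16}{\epsilon}=32^2,$$

$$\|w-E\eta\|_*\le6\epsilon+\sqrt n\,(8\epsilon/n^2)^{1/2}\le\tfrac12.$$

Let $\rho_0<\infty$ be the maximum of $\rho$ over $w\in F$ with $\|w\|_*=1$. By (11), $\rho_0\le32+\rho_0/2$. Hence $\rho_0\le64$. □

The next proof uses the dual $L^2$ method for Poincaré inequalities, as in Cordero-Erausquin et al. [4]. Ascolani et al. [2] use the related idea of testing a Gibbs step with maps that fix the conditioning variables.

*Proof of Theorem 2(a).* By Theorem 1, it suffices to treat the latent variables $\nu_j=|z_j|+E_j$, $j\in J$. Given $\nu$, the density of $z$ is proportional to $e^{-V_1}$ on the convex set

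$$\Omega_\nu=\{z\in K:|z_j|<\nu_j,\ j\in J\}.$$

Put $d_j=1-\exp(|z_j|-\nu_j)$ for $j\in J$ and $d_j=1$ otherwise. Then $d$ is independent of $z$ and has the law in Lemma 2.

*Step 1: a Euclidean structure on $K$.* Let $S_0$ and $S_1$ be the maps of Lemma 2 for $K_0$ and $K$. Let $b$ minimize $\|b\|_*$ over $b\in K$ with $\sigma(b)=1$. Then

$$|\sigma(w)|\,\|b\|_*\le\|w\|_*,\quad w\in K. \tag{13}$$

For $w\in K$, put $w^0=w-\sigma(w)b\in K_0$ and define

$$Tw=S_0w^0+\sigma(w)S_1b,\quad |w|_G^2=2E|S_0w^0|_d^2+2\sigma(w)^2E|S_1b|_d^2.$$

Thus $|\cdot|_G$ is a nonrandom Euclidean norm, $E(Tw)=w$, and $E|Tw|_d^2\le|w|_G^2$. Lemma 2(i) and (13) give

$$|w|_G\le C\|w\|_*\le C\sqrt n\,|w|_d. \tag{14}$$

They also give $|\sigma(S_1b)|\le\sqrt n\,|S_1b|_d/\|b\|_*$, and so

$$E\,\sigma(Tw)^2\le Cn\,\sigma(w)^2. \tag{15}$$

*Step 2: smoothing.* Replace $e^{-W}$ by its convolution with a centered normal density. The new $W$ is finite, smooth and convex on $\mathbb R$. As the normal variance tends to zero, dominated convergence shows that the modified density $\tilde\pi$ satisfies $\int(1+|z|_2)|\tilde\pi-\pi|\,dz\to0$. Lemma 1 therefore holds for $\tilde\pi$, with a doubled constant, once the variance is small.

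Since $E\operatorname{Var}(f|\nu)=\inf_hE(f-h(\nu))^2$, a uniform bound on (6) passes to the limit for bounded $f$. It then extends to all $f\in L^2(\pi)$. We may thus assume that $W$ is smooth.

*Step 3: gradient fields.* In this step, gradients and the Laplacian refer to $|\cdot|_G$. A 1-Lipschitz function for this norm is $C$-Lipschitz for $\|\cdot\|_*$ by (14), and it extends to $\mathbb R^N$ with the same constant. By Lemma 1 and (F2), the Poincaré constant of $\pi$ is at most $C\kappa^2n^2$.

For $\psi\in C_c^\infty(K)$, put $u=\nabla\psi$ and $\mathcal L\psi=\operatorname{div}u-\partial_uV$. Integration by parts gives $E|u|_G^2=-E\{(\psi-E\psi)\mathcal L\psi\}$. The Poincaré inequality and the integrated Bochner formula then yield

$$E|u|_G^2\le C\kappa^2n^2E(\mathcal L\psi)^2,\quad E\{\|\nabla u\|_G^2+W''\sigma(u)^2\}\le E(\mathcal L\psi)^2. \tag{16}$$

Here $\|\cdot\|_G$ is the Hilbert–Schmidt norm. For the second inequality, we mollify $\sum_{j\in J}|z_j|$, discard the nonnegative Hessians of this term and of $Q$, and pass to the limit.

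The functions $\mathcal L\psi$ are dense among the centered functions in $L^2(\pi)$. Indeed, suppose $g$ is orthogonal to all of them. Then $\Delta(ge^{-V})=-\operatorname{div}(ge^{-V}\nabla V)$ in the sense of distributions. Since $V$ is locally Lipschitz, $g\in H^1_{\rm loc}$. Testing against $\chi^2g$ for a cutoff $\chi$ gives $E\chi^2|\nabla g|_G^2\le4Eg^2|\nabla\chi|_G^2$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|_G\to0$ shows that $g$ is constant.

*Step 4: fields that preserve the box.* Fix $\nu$, and put $v(z)=T(d)u(z)$, where $d=d(z,\nu)$. By Lemma 2(ii), $v$ is Lipschitz on $\Omega_\nu$ and has bounded support. For $j\in J$, $|v_j|$ is at most a fixed multiple of $d_j\le\nu_j-|z_j|$. For small $|s|$, the map $z\mapsto z+sv(z)$ is therefore an injection of $\Omega_\nu$ into itself. By the area formula,

$$\int_{\Omega_\nu}e^{-V_1(z+sv)}\det(I+s\nabla v)\,dz\le\int_{\Omega_\nu}e^{-V_1}dz,$$

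with equality at $s=0$. Here $\nabla v$ is the Jacobian, a linear map on $K$. Write $\delta v=\operatorname{div}v-\partial_vV_1$. The first two derivatives at $s=0$ give

$$E(\delta v|\nu)=0,\quad E\{(\delta v)^2|\nu\}\le E\{\operatorname{tr}((\nabla v)^2)+\nabla^2V_1(v,v)\,|\,\nu\}. \tag{17}$$

For $f\in C_c^\infty(K)$, the first identity also applies to $fv$, so $E(\partial_vf|\nu)=-E(f\,\delta v|\nu)$. Since $E(v|z)=u(z)$, we conclude that

$$E(f\mathcal L\psi)=-E\,\partial_uf=-E\,\partial_vf=E[\{f-E(f|\nu)\}\,\delta v]. \tag{18}$$

*Step 5: the size of $\delta v$.* Write $\nabla v=Y+T\nabla u$, where $Y$ comes from differentiating $d$. Each $d_j$ depends only on $z_j$, and $|\partial d_j/\partial z_j|\le1$. By Lemma 2(iii),

$$\|Y\|_d\le2|S_0u^0|_d+2|\sigma(u)|\,|S_1b|_d,\quad\text{so}\quad E(\|Y\|_d^2\,|\,z)\le4|u|_G^2.$$

Let $(w_i)$ be an orthonormal basis for $|\cdot|_G$. By (14), $\|T\nabla u\|_d^2\le Cn\sum_i|T\partial_{w_i}u|_d^2$. The conditional mean of the right side given $z$ is at most $Cn\|\nabla u\|_G^2$. In addition,

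$$\operatorname{tr}((\nabla v)^2)\le\|\nabla v\|_d^2,\quad \nabla^2V_1(v,v)\le|v|_d^2+W''\sigma(v)^2.$$

Substituting these bounds and (15) into (17), and then applying (16), gives

$$E(\delta v)^2\le9E|u|_G^2+Cn\,E\{\|\nabla u\|_G^2+W''\sigma(u)^2\}\le C\kappa^2n^2E(\mathcal L\psi)^2.$$

By (18) and the Cauchy–Schwarz inequality,

$$\{E(f\mathcal L\psi)\}^2\le C\kappa^2n^2\,E\operatorname{Var}(f|\nu)\,E(\mathcal L\psi)^2.$$

Letting $\mathcal L\psi\to f-Ef$ yields $\operatorname{Var}(f)\le C\kappa^2n^2E\operatorname{Var}(f|\nu)$. Both sides are continuous in $L^2(\pi)$, so this holds for all $f$. □

*Proof of Theorem 2(b).* For $f=|\phi_1|$, the denominator in (6) is at most $E(f-\nu_1+1)^2=1$. Thus $t_{\rm rel}\ge\operatorname{Var}|\phi_1|$.

Take $y=(1,0,\dots,0)'$. Let the first row of $X$ be $(a,a,0,\dots,0)$, and let its other rows vanish. Put $s=\phi_1+\phi_2$, so that $\sigma=e_1+as$. As $a\to\infty$, dominated convergence shows that the posterior of $(\phi_1,\phi_2)$ converges, together with its second moments, to the density proportional to

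$$s^{n-1}I(s>0)\,e^{-|\phi_1|-|\phi_2|}.$$

The total mass of this function is $\int_0^\infty s^{n-1}(1+s)e^{-s}ds=(n+1)\Gamma(n)$. Given $s$ and given that both coordinates are positive, $\phi_1$ is uniform on $(0,s)$. The limiting variance of $|\phi_1|$ is therefore at least

$$\frac1{(n+1)\Gamma(n)}\int_0^\infty\frac{s^2}{12}\,s^ne^{-s}ds=\frac{n(n+2)}{12}.\qquad\square$$

## APPENDIX C

*Proof of Theorem 3.* Let $A$ be as in Lemma 1, and put $t=A\phi$. Since $q\le2$, the prior of $\phi$ given $\lambda$ is a mixture of centered normal distributions with variances $\tau$ (West [28]).

*The variance.* Condition on $\lambda$, $\tau$ and $t/\sigma$. The posterior density of $x=\log\sigma$ is then proportional to

$$\exp\{(n+r)x-ae^{\alpha x}-be^{2x}\},$$

where $a,b\ge0$, and $\alpha=1$ for the ALD and $\alpha=2$ for normal errors. Its Fisher information for location is

$$E(\alpha^2ae^{\alpha x}+4be^{2x})\le2E(\alpha ae^{\alpha x}+2be^{2x})=2(n+r).$$

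The Cramér–Rao inequality bounds the conditional variance from below. This proves the second part of (7).

*One update.* Put $R=\lambda\sum_j|\phi_j|^q$. Given $(\sigma,\lambda,t)$, the density of $\phi$ is proportional to $e^{-R}$ on an affine space of dimension $m-r$. The prior density $Z$ of $t$ given $\lambda$ is a centered normal mixture, so it is nonincreasing along rays. Rescaling $\phi$ gives, for $u\ge0$,

$$E(e^{-uR}|\sigma,\lambda,t)=(1+u)^{-(m-r)/q}\,\frac{Z((1+u)^{1/q}t)}{Z(t)}\le(1+u)^{-(m-r)/q}.$$

Therefore

$$ER^{-2}=\int_0^\infty u\,Ee^{-uR}\,du\le\frac{q^2}{(m-r-2q)^2}.$$

Let $\sigma'$ be the updated scale, and put $\Delta=\log(\sigma'/\sigma)$. The constraints $|\sigma'\beta_j|^q<\nu_j$ and (4) imply

$$q\Delta\le\min_j\frac{E_j}{\lambda|\phi_j|^q}.$$

Given $(\theta,\lambda)$, this minimum is exponential with rate $R$. The pair $(\sigma,\sigma')$ is exchangeable, so

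$$E\Delta^2=2E\Delta_+^2\le\frac{4}{q^2}ER^{-2}\le\frac4{(m-r-2q)^2}. \tag{19}$$

*Several updates.* Let each iteration begin with the draw of $\sigma$. Its operator on $L^2$ of the joint posterior is $P=\Pi P_0$, where $\Pi$ is an orthogonal projection and $P_0$ is a contraction that fixes all functions of $\sigma$. Let $f$ be a bounded function of $\sigma$. Put $g_j=(P^*)^jf$ and $\gamma=\langle f,f-P^kf\rangle$. Since $(I-P)f=(I-\Pi)f$,

$$\gamma=\sum_{j=0}^{k-1}\langle(I-\Pi)g_j,(I-\Pi)f\rangle.$$

Moreover, $\|(I-\Pi)g_j\|^2\le\|g_j\|^2-\|g_{j+1}\|^2$, and these differences sum to $\|f\|^2-\|g_k\|^2\le2\gamma$. The Cauchy–Schwarz inequality gives $\gamma\le2k\|(I-\Pi)f\|^2$, that is,

$$E\{f(\sigma^{(k)})-f(\sigma^{(0)})\}^2\le2k\,E\{f(\sigma')-f(\sigma)\}^2.$$

Apply this to truncations of $\log\sigma$, and use (19) and Fatou's lemma. This proves the first part of (7). □
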